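# Hybrid RL: One Determinant Is Enough to Analyze Hy-Q

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit hybrid reinforcement learning, where a learner combines logged transitions with its own experience. Song et al. (2023) proved that their algorithm Hy-Q competes with every policy covered by the logged data, assuming Bellman completeness and low bilinear rank. We give a simpler, self-contained proof of this theorem at full strength. The standard argument controls the online error through a sequence of covariance matrices and the elliptical potential lemma. We replace that argument by one application of Hadamard's inequality to a triangular matrix built from average Bellman errors. The proof does not need the norm bounds in the bilinear model.

## 1 Introduction

Online reinforcement learning (RL) with function approximation usually relies on optimism to explore. Offline RL with partial coverage usually relies on pessimism to avoid poorly covered states. Both principles can be hard to implement.

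Song et al. (2023) showed that a learner with both kinds of data needs neither. Their algorithm, Hy-Q, acts greedily and runs fitted Q-iteration on everything it has seen. Its analysis has three parts. Suboptimality is written in terms of Bellman errors, regression makes these errors small on past data, and low rank transfers this control from past policies to the current one. The first two parts are routine. The third uses regularized covariance matrices, their dual norms, and the elliptical potential lemma.

In this paper, we prove the third part directly. We collect the average Bellman errors of the whole run in one low-rank matrix, and place a multiple of its strictly lower triangle beneath a diagonal of ones. The resulting matrix has determinant one. After rescaling one subspace, Hadamard's inequality turns this fact into the required bound (Lemma 3).

The complete proof occupies Appendices A.1 and A.2. Beyond scalar estimates and basic linear algebra, it uses only the inequalities of Markov, Jensen and Hadamard.

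## 2 Related Works

We group earlier work by its role in the proof.

**Online RL with offline datasets.** The algorithm, the theorem and the three-part outline are due to Song et al. (2023). Liu et al. (2023) analyze Hy-Q under coverage conditions in place of low rank. Amortila et al. (2024) and Tan and Xu (2024) study other hybrid algorithms. We keep the original algorithm and assumptions.

**Bellman errors and regression.** Lemmas 1 and 2 are known, and we only condense their proofs. Lemma 1 is the telescoping argument of Jiang et al. (2017) and Xie and Jiang (2020). Lemma 2 is the usual fast rate for least squares (e.g., Agarwal et al., 2012). We prove it by applying the exponential moment calculation behind Freedman's inequality (Beygelzimer et al., 2011) directly to the excess loss.

**Potentials and decoupling.** Bounds on current errors in terms of past squared errors underlie the decoupling coefficient (Dann et al., 2021) and the generalized eluder coefficient (Zhong et al., 2022). Lemma 3 has this form, so our contribution is its proof. The earlier proofs we know for low-rank models use elliptical potentials (Abbasi-Yadkori et al., 2011; Du et al., 2021), possibly through a bound on an eluder dimension (Jin et al., 2021). Carpentier et al. (2020) reprove the potential lemma by following the eigenvalues of the same covariance sequence.

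**Rank lower bounds.** Alon (2009) uses the trace–rank inequality to show that perturbed identity matrices have high rank. Closest to Lemma 3 is the preprint *Perturbed triangular matrices have high rank* (2026), which treats matrices with a large diagonal, small entries above it, and bounded entries below it. Its proof factors the matrix and works with a sequence of positive definite matrices and their inverse square roots. Using a determinant to show that a matrix is far from low rank is an older idea from matrix rigidity (Pudlák, 2000).

## 3 Preliminaries

The environment is a Markov decision process with states $\mathcal S$, actions $\mathcal A$, horizon $H$, reward law $R(s,a)$, transition law $P(s,a)$ and initial law $d_0$. Individual rewards and the total reward of a trajectory lie in $[0,V_{\max}]$. A policy $\pi$ has expected total reward $V^\pi$ and state-action law $d_h^\pi$ at step $h\in\{0,\dots,H-1\}$.

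The learner has a finite class $\mathcal F=\mathcal F_0\times\dots\times\mathcal F_{H-1}$, where each $\mathcal F_h$ consists of functions $\mathcal S\times\mathcal A\to[0,V_{\max}]$. We put $f_H=0$. The greedy policy of $f$, under a fixed tie-breaking rule, is $\pi^f$. The Bellman operator and the Bellman error are

$$
\mathcal Tg(s,a)=\mathbb E\Big[r+\max_{a'}g(s',a')\,\Big|\,s,a\Big],
\qquad
\mathcal E_h(f)=f_h-\mathcal Tf_{h+1}.
$$

A *tuple from* a distribution $\rho$ is $(s,a,r,s')$ with $(s,a)\sim\rho$, $r\sim R(s,a)$ and $s'\sim P(s,a)$. For each $h$, the offline dataset contains $T$ independent tuples from a distribution $\nu_h$.

## 4 Hybrid Q-Learning

**Algorithm 1 (Hy-Q; Song et al., 2023).** Let $f^1=0$, and let $\mathcal D_h$ initially be the offline data for step $h$. In each round $t=1,\dots,T$:

1. Set $\pi^t=\pi^{f^t}$. For every $h$, add one fresh tuple from $d_h^{\pi^t}$ to $\mathcal D_h$.
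2. For $h=H-1,\dots,0$, choose
$$
f_h^{t+1}\in\arg\min_{g\in\mathcal F_h}\sum_{(s,a,r,s')\in\mathcal D_h}\Big(g(s,a)-r-\max_{a'}f^{t+1}_{h+1}(s',a')\Big)^2 .
$$

These are the sample sizes $m_{\rm off}=T$ and $m_{\rm on}=1$ of the original theorem. We do not need independence across steps, so the tuples of one round may come from a single trajectory.

## 5 Theoretical Analysis: Low Bilinear Rank Models

We first recall the conditions used by Song et al.

**Assumption 1 (Realizability and Bellman completeness).** For every $h$, the class $\mathcal F_h$ contains the optimal action-value function $Q_h^\star$, and it contains $\mathcal Tf_{h+1}$ for all $f\in\mathcal F$.

**Definition 1 (Bellman error transfer coefficient).** $C_\pi$ is the least $C\ge0$ such that every $f\in\mathcal F$ satisfies

$$
-\sum_h\mathbb E_{d_h^\pi}[\mathcal E_h(f)]\le C\Big(\sum_h\mathbb E_{\nu_h}[\mathcal E_h(f)^2]\Big)^{1/2}.
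$$

If there is no such $C$, then $C_\pi=\infty$.

**Definition 2 (Bilinear model; Du et al., 2021).** The model has bilinear rank $d\ge1$ if for each $h$ there are maps $X_h,W_h:\mathcal F\to\mathbb R^d$, with Euclidean norms at most $B_X$ and $B_W$ respectively, such that

$$
\big|\mathbb E_{d_h^{\pi^f}}[\mathcal E_h(g)]\big|=|\langle X_h(f),W_h(g)\rangle|\qquad\text{for all }f,g\in\mathcal F .
$$

**Theorem 1 (Cumulative suboptimality).** *Suppose that Assumption 1 holds and the model has bilinear rank $d$. Let $T\ge2$, $\delta\in(0,1)$ and $\iota=\log(HT|\mathcal F|/\delta)$. With probability at least $1-\delta$, simultaneously for all comparator policies $\pi^e$,*

$$
\sum_{t=1}^T\big(V^{\pi^e}-V^{\pi^t}\big)\le V_{\max}\Big(8\,C_{\pi^e}\sqrt{HT\iota}+15\,H\sqrt{dT\iota\log T}\Big).
$$

*In particular, the sum is* $\widetilde O\big(\max\{C_{\pi^e},1\}\,V_{\max}\sqrt{dH^2T\log(|\mathcal F|/\delta)}\big)$.

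The last statement is the main theorem of Song et al. Their appendix gives an explicit version that depends on $B_XB_W$ and has $\log(1+T/d)$ in place of $\log T$. Appendix A.3 recovers that version as well.

**Corollary 1 (Sample complexity).** *Under the same conditions, let $\pi^\star$ be an optimal policy with $C_{\pi^\star}<\infty$. For a suitable $T$, the uniform mixture of $\pi^1,\dots,\pi^T$ is $\epsilon$-optimal with probability at least $1-\delta$, and the total number of tuples used is*

$$
\widetilde O\big(\max\{C_{\pi^\star}^2,1\}\,V_{\max}^2H^3d\log(|\mathcal F|/\delta)/\epsilon^2\big).
$$

### 5.1 Proof Sketch

Take $V_{\max}=1$. The suboptimality of $\pi^t$ is at most the average Bellman error of $f^t$ under $\pi^t$ minus its average error under $\pi^e$, summed over $h$. Regression on the offline data and Definition 1 control the second term. For the first, fix $h$ and consider the matrix

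$$
M_{\tau t}=\langle X_h(f^\tau),W_h(f^t)\rangle .
$$

It has rank at most $d$, and we need to bound its diagonal, which we may take to be nonnegative. The entries above the diagonal are small, because $f^t$ was fitted on data from all earlier policies.

Write $M=U+L$, where $U$ is upper triangular and $L$ is strictly lower triangular. For every $\eta>0$,

$$
1=\det(I+\eta L)=\det(I-\eta U+\eta M).
$$

Shrinking the column space of $M$ by a factor of about $T$ makes the term $\eta M$ negligible, and leaves a determinant of at least $T^{-d}$. On the other hand, column $t$ of $I-\eta U$ has length about $1-\eta M_{tt}$. A determinant is at most the product of its column lengths, so $\sum_tM_{tt}$ must be small.

## 6 Conclusion

The guarantee for Hy-Q follows from a telescoping sum, an exponential moment bound and one determinant. The last step concerns only the rank and entries of a matrix, so it can also be used in other analyses that pass from past squared errors to current errors.

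## A Proofs for Section 5

**Additional notation.** Dividing the rewards, the functions in $\mathcal F$ and the maps $W_h$ by $V_{\max}$ changes neither the policies played nor $C_\pi$. We therefore assume $V_{\max}=1$. By completeness, $\mathcal Tf_{h+1}$ takes values in $[0,1]$ for $f\in\mathcal F$, and hence $|\mathcal E_h(f)|\le1$.

We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. Hadamard's inequality states that a square matrix with columns $z_1,\dots,z_n$ has determinant at most $\prod_t\|z_t\|$ in absolute value.

### A.1 Supporting lemmas for Theorem 1

We begin with the two standard steps.

**Lemma 1 (Performance difference).** *For every $f\in\mathcal F$ and every policy $\pi$,*

$$
V^\pi-V^{\pi^f}\le\sum_h\mathbb E_{d_h^{\pi^f}}[\mathcal E_h(f)]-\sum_h\mathbb E_{d_h^\pi}[\mathcal E_h(f)].
$$

*Proof.* Let $v_h(s)=\max_af_h(s,a)$. Along a trajectory of $\pi$,

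$$
\sum_h\mathbb E_{d_h^\pi}[\mathcal E_h(f)]=\mathbb E\sum_h\big(f_h(s_h,a_h)-r_h-v_{h+1}(s_{h+1})\big)\le\mathbb E_{d_0}[v_0]-V^\pi ,
$$

where we used $f_h(s_h,a_h)\le v_h(s_h)$ and telescoped. Equality holds for $\pi=\pi^f$. Subtracting that equality gives the claim. ∎

**Lemma 2 (Bellman error on past data).** *With probability at least $1-\delta$, for all $h$ and all $2\le t\le T$,*

$$
T\,\mathbb E_{\nu_h}[\mathcal E_h(f^t)^2]+\sum_{\tau<t}\mathbb E_{d_h^{\pi^\tau}}[\mathcal E_h(f^t)^2]\le64\iota. \tag{1}
$$

*Proof.* Fix $h$, $t$ and a deterministic $f\in\mathcal F$. List the $T+t-1$ tuples in $\mathcal D_h$ at the start of round $t$, with the offline tuples first and the online tuples in order of arrival. Let $\mathbb E_i$ denote expectation given the past of tuple $i$. For an offline tuple, the past is the preceding part of the list. For an online tuple, it is everything observed before its round. Put

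$$
p_i=f_h(s_i,a_i),\qquad q_i=\mathcal Tf_{h+1}(s_i,a_i),\qquad y_i=r_i+\max_af_{h+1}(s_i',a),
$$

$$
Z_i=(p_i-y_i)^2-(q_i-y_i)^2=(p_i-q_i)(p_i+q_i-2y_i).
$$

Since $p_i,q_i\in[0,1]$ and $y_i\in[0,2]$, we have $|Z_i|\le4|p_i-q_i|\le4$. Given the past and $(s_i,a_i)$, the target $y_i$ has mean $q_i$. Therefore $\mu_i:=\mathbb E_i[(p_i-q_i)^2]$ satisfies $\mathbb E_i[Z_i]=\mu_i$ and $\mathbb E_i[Z_i^2]\le16\mu_i$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_i\exp(-Z_i/32)\le1-\frac{\mu_i}{32}+\frac{\mu_i}{64}\le\exp(-\mu_i/64).
$$

By successive conditioning, $\exp\big(\sum_i(\mu_i-2Z_i)/64\big)$ has mean at most one. Markov's inequality now gives

$$
\sum_i\mu_i\le2\sum_iZ_i+64\iota \tag{2}
$$

except with probability at most $\delta/(HT|\mathcal F|)$. Thus (2) holds for all $(h,t,f)$ with probability at least $1-\delta$.

On this event, take $f=f^t$. The left side of (2) is then the left side of (1). Moreover $\sum_iZ_i\le0$, because $f_h^t$ minimizes the squared loss over $\mathcal F_h$, which contains $\mathcal Tf_{h+1}^t$. ∎

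The next lemma replaces the potential argument.

**Lemma 3 (Diagonal of a low-rank matrix).** *Let $M\in[-1,1]^{n\times n}$ have rank at most $d$, and let $b=\sum_{1\le\tau\le t\le n}M_{\tau t}^2$. Then*

$$
\sum_t|M_{tt}|\le\sqrt{2bd\log n}+\sqrt n .
$$

*Proof.* By changing the signs of columns, assume $M_{tt}\ge0$. Let $c_t$ be column $t$ of $M$, and let $u_t$ be $c_t$ with its entries below the diagonal set to zero, so that $b=\sum_t\|u_t\|^2$. Let $G$ be the linear map that multiplies the column space of $M$ by $1/n$ and fixes its orthogonal complement.

For $\eta>0$, the matrix with columns $z_t=e_t-\eta u_t+\eta c_t$ is lower triangular with ones on the diagonal, so its determinant is one. Since $G$ does not increase lengths and $x\le(1+x^2)/2$,

$$
\|Gz_t\|\le\|e_t-\eta u_t\|+\eta\|Gc_t\|\le1-\eta M_{tt}+\frac{\eta^2}{2}\|u_t\|^2+\eta\|Gc_t\| .
$$

Hadamard's inequality and $1+x\le\exp(x)$ give

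$$
\det G=\det(Gz_1,\dots,Gz_n)\le\exp\Big(-\eta\sum_tM_{tt}+\frac{\eta^2b}{2}+\eta\sum_t\|Gc_t\|\Big).
$$

Take logarithms, divide by $\eta$, and take the infimum over $\eta>0$ to obtain

$$
\sum_t|M_{tt}|\le\sqrt{2b\log(1/\det G)}+\sum_t\|Gc_t\| . \tag{3}
$$

Finally, $\det G\ge n^{-d}$ and $\|Gc_t\|=\|c_t\|/n\le1/\sqrt n$. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 2, which does not depend on $\pi^e$, and assume $C_{\pi^e}<\infty$. The first round contributes at most $1$. We set it aside because $f^1$ is not fitted to any data.

For each $h$, define $M^h_{\tau t}=\langle X_h(f^\tau),W_h(f^t)\rangle$ for $2\le\tau,t\le T$. For $t\ge2$, Lemma 1, Definitions 1 and 2, and the offline term of (1) give

$$
V^{\pi^e}-V^{\pi^t}\le8C_{\pi^e}\sqrt{H\iota/T}+\sum_h|M^h_{tt}| . \tag{4}
$$

The matrix $M^h$ has rank at most $d$, and $|M^h_{\tau t}|=|\mathbb E_{d_h^{\pi^\tau}}[\mathcal E_h(f^t)]|\le1$. By Jensen's inequality and the online term of (1), each column $t$ satisfies

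$$
\sum_{\tau=2}^t(M^h_{\tau t})^2\le64\iota+1\le66\iota ,
$$

where we used $\iota\ge\log2$. Lemma 3, with $n=T-1$ and $b\le66T\iota$, yields

$$
\sum_{t=2}^T|M^h_{tt}|\le12\sqrt{dT\iota\log T}+\sqrt T .
$$

Summing (4) over $t\ge2$ and adding the first round,

$$
\sum_{t=1}^T\big(V^{\pi^e}-V^{\pi^t}\big)\le8C_{\pi^e}\sqrt{HT\iota}+12H\sqrt{dT\iota\log T}+H\sqrt T+1 .
$$

Since $\sqrt{\iota\log T}\ge\log2>2/3$, we have $H\sqrt T+1\le2H\sqrt T\le3H\sqrt{dT\iota\log T}$. Restoring the factor $V_{\max}$ completes the proof. ∎

*Proof of Corollary 1.* The mixture has value $\frac1T\sum_tV^{\pi^t}$. By Theorem 1, some $T=\widetilde O\big(\max\{C_{\pi^\star}^2,1\}V_{\max}^2H^2d\log(|\mathcal F|/\delta)/\epsilon^2\big)$ suffices. The algorithm uses $2HT$ tuples. ∎

### A.3 The bound with feature norms

This subsection is not needed for Theorem 1. It shows that another choice of $G$ gives the explicit bound in the appendix of Song et al. Write $\ell=\log(1+T/d)$.

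**Proposition 1.** *Under the conditions of Theorem 1 and on the same event, in the original units,*

$$
\sum_{t=1}^T\big(V^{\pi^e}-V^{\pi^t}\big)\le V_{\max}\Big(8C_{\pi^e}\sqrt{HT\iota}+14H\sqrt{dT\iota\ell}\Big)+HB_XB_W\sqrt{2dT\ell}.
$$

*Proof.* Put $B=B_XB_W/V_{\max}$ and normalize as before. If $T<d$, concavity gives $d\ell\ge T\log2$. The right side then exceeds the trivial bound $T$. So assume $T\ge d$, which gives $\ell\ge\log2$.

Fix $h$, and let $X$ be the matrix with rows $X_h(f^\tau)^\top/B_X$ for $2\le\tau\le T$. The columns of $M^h$ have the form $c_t=Xw_t$ with $\|w_t\|\le B$. The derivation of (3) used only $0\prec G\preceq I$, so we may take

$$
G=\big(I+\tfrac Td XX^\top\big)^{-1/2}.
$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $X^\top X$, whose sum is at most $T$. The eigenvalues of $(GX)^\top GX$ are $\lambda_j/(1+T\lambda_j/d)\le d/T$, so $\|Gc_t\|\le B\sqrt{d/T}$. By the AM–GM inequality,

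$$
(\det G)^{-2}=\prod_{j=1}^d(1+T\lambda_j/d)\le(1+T^2/d^2)^d\le\exp(2d\ell).
$$

Hence (3) gives $\sum_t|M^h_{tt}|\le12\sqrt{dT\iota\ell}+B\sqrt{dT}$. Now sum (4), add the first round, and use $1\le2H\sqrt{dT\iota\ell}$ and $1\le2\ell$. ∎

Each of the three terms is at most the corresponding term in the bound of Song et al.

## B Comparison with previous works

The proof of Song et al. uses seven lemmas and imports Freedman's inequality and the elliptical potential lemma. Part of our saving is only in presentation, since any analysis of Hy-Q could use the short forms of Lemmas 1 and 2. The relevant comparison is therefore between Lemma 3 and the shortest potential argument we know. When written without citations, that argument has the following steps:

1. Introduce a regularized covariance matrix $\Sigma_t$ for every round.
2. Apply Cauchy–Schwarz in the norms defined by $\Sigma_t$ and $\Sigma_t^{-1}$.
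3. Bound the $\Sigma_t$-norm by the past errors and the regularizer.
4. Express the $\Sigma_t^{-1}$-norm through a ratio of determinants, using the rank-one update formula.
5. Pass to logarithms, telescope, and bound the final ratio of determinants.
6. Apply Cauchy–Schwarz again, across rounds.

Both methods obtain the factor $d\log T$ from a volume. Lemma 3 does so with one triangular matrix, one rescaled subspace and one bound on the length of a column. It needs no sequence of matrices, no matrix inverse, no update formula and no norm other than the Euclidean one.
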